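\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\supp}{supp}

\title{One Comparison Suffices:\\ A Short Proof Of The Mixed-Data Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training on generated data can make up for a small real sample, at a price set by the error of the generator. \citet{shidani} quantified this price in Wasserstein distance, proving stability and generalization bounds for the minimizer of a mixed real and synthetic loss. We give a half-page proof of these bounds. A single comparison with the best hypothesis yields a stronger, dimension-free estimate, and both bounds follow from it with absolute constants at every sample size. The same argument removes the smallness conditions of the original theorem and covers domain adaptation. One correction is needed. The original statement calls the stability uniform, whereas its proof treats stability on average. We show by counterexample that the worst-case reading is false, and we recover the stated rate, in expectation over the sample, uniformly over replacements and test points in the support of the data.
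\end{abstract}

\section{INTRODUCTION}

Where labeled examples are expensive, it has become common to enlarge a training set with the output of a generative model. This can improve accuracy \citep{azizi,jain}, but a mismatch between generated and real data can leave an error that further training does not remove \citep{lizou}. A guarantee for the practice therefore has to involve both the weight given to the generator and its distance from the truth.

The main theorem of \citet[Theorem~3.1]{shidani} is such a guarantee, valid for general Lipschitz hypothesis classes. Its proof, which builds on \citet{farghly}, is the only one we know. It compares the minimizers for two neighboring datasets in $L^2$ by strong convexity and transports this estimate to the real distribution. It then passes to pointwise values by averaging over small balls, optimizes their radius, and solves an implicit inequality for the stability constant. Appendix~\ref{app:related} discusses other related work. The length of this route suggests a question:
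\begin{center}
\emph{Is it necessary to compare the two minimizers at all?}
\end{center}

We show that it is not. The synthetic part of the objective is a population risk, and the real part is nonnegative. The value of the objective thus controls the population risk of each minimizer separately, and the resulting estimate is already smaller than the bound to be proved.

\paragraph{Contribution} The paper contains three results.
\begin{itemize}
\item We prove the generalization bound of \citet{shidani} in full, and their stability bound for a quantity at least as large as the one their proof controls (Theorem~\ref{thm:main}). Of the five lemmas in their argument we keep only Wasserstein continuity of the risk, which we reprove. Appendices~\ref{app:lemma} and~\ref{app:main} contain the whole proof.
\item We show that the stability bound fails under the literal, worst-case definition (Proposition~\ref{prop:false}), and we prove a corrected uniform statement (Proposition~\ref{prop:uniform}).
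\item We remove the smallness conditions (Corollary~\ref{cor:free}) and derive the bound under domain shift (Theorem~\ref{thm:shift}), each in a few further lines.
\end{itemize}

\section{MOTIVATION: A PERFECT GENERATOR}

Suppose first that the generator reproduces the real distribution exactly. Write $\cL_S$ for the empirical risk and $r$ for the population risk of a nonnegative loss. The learner returns a minimizer $h_S$ of $(1-\lambda)\cL_S+\lambda r$. If $h_\star$ minimizes $r$, then
\[
\lambda\, r(h_S)\le(1-\lambda)\cL_S(h_S)+\lambda\, r(h_S)\le(1-\lambda)\cL_S(h_\star)+\lambda\, r(h_\star).
\]
The right side has mean $r(h_\star)$, so $\E[r(h_S)]\le r(h_\star)/\lambda$. This also bounds stability: once a training point has been replaced, it is an ordinary test point, and the expected loss on it is $\E[r(h_S)]$.

Discarding the data term to bound the penalty is a standard step in the analysis of regularized learning \citep[see, e.g.,][]{steinwart}. Our observation is that here the penalty is itself a risk, so this step proves the theorem. An imperfect generator only adds two Wasserstein terms, one at $h_S$ and one at $h_\star$.

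\section{GENERALIZATION ERROR}

We work in the setting of \citet{shidani}. Their hypotheses use inner products, gradients and an origin, so we take $\Y$ to be a real Hilbert space and $\X\ni0$ a closed subset of a separable real Hilbert space. The real and synthetic distributions on $\X$ are $p$ and $p'$, and $S=(x_1,\dots,x_N)$ is an i.i.d.\ sample from $p$. For a class $\cH$ of maps $\X\to\Y$ and a loss $\ell$, put
\[
\cL_S(h)=\frac1N\sum_{i=1}^N\ell(h,x_i),\qquad r(h)=\E_{p}[\ell(h,x)],\qquad r'(h)=\E_{p'}[\ell(h,x)].
\]
The distance $\cW_2(q,q')$ is the infimum of $(\E\|X-X'\|^2)^{1/2}$ over couplings of $q$ and $q'$. We abbreviate $W=\cW_2(p,p')$.

\subsection{The Regularizer As A Risk}

Fix $\lambda\in(0,1]$. The learner outputs a minimizer $h_S\in\cH$ of
\[
\cR_\lambda(h,S)=(1-\lambda)\cL_S(h)+\lambda\,r'(h).
\]
As in the original proof, $h_S$ is chosen measurably and does not depend on the order of the sample. Let $h_\star$ attain $\cR^\star=\min_{h\in\cH}r(h)$. The following three assumptions are those of \citet{shidani}, with positive constants $L,D,m,M,C,d,\delta_0$.

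\begin{assumption}\label{ass:H}
Each $h\in\cH$ is $L$-Lipschitz, and $\cH$ has diameter at most $D$ in $L^\infty(p)$.
\end{assumption}

\begin{assumption}\label{ass:loss}
We have $\ell(h,x)=c(h(x),x)$, where $c:\Y\times\X\to[0,\infty)$ is $M$-smooth. Each $c(\cdot,x)$ is $m$-strongly convex with infimum $0$.
\end{assumption}

\begin{assumption}\label{ass:dim}
The sum $s^2=\E_p\|x\|^2+\E_{p'}\|x\|^2$ is finite, and $p(B_\delta(x))\ge C\delta^d$ whenever $x\in\supp p$ and $0<\delta\le\delta_0$.
\end{assumption}

Smoothness has the meaning used in the original proof: $\nabla c$ is $M$-Lipschitz, and $c(z)\le c(z')+\langle\nabla c(z'),z-z'\rangle+\frac M2\|z-z'\|^2$. Assumption~\ref{ass:H} makes $B=\sup_{h\in\cH}\|h(0)\|$ finite. The original bounds are expressed through
\begin{gather*}
\tau^2=2B^2+(1+2L^2)s^2,\qquad \xi=3\sqrt{1+L^2}\,\big(\|\nabla c(0,0)\|+M\tau\big),\\
\Delta=\frac{M}{Cm^2\lambda}\cR^\star+\frac{\sqrt M D}{Cm\lambda N}+\frac{M\xi}{Cm^2}W,\qquad
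\rho=L^{\frac{2d}{d+2}}\Delta^{\frac{2}{d+2}}.
\end{gather*}

\begin{definition}[Stability Constant]\label{def:stab}
Let $S^i$ be $S$ with $x_i$ replaced by an independent draw from $p$. Set
\[
\varepsilon=\max_{i\le N}\ \E\,\big|\ell(h_{S^i},x_i)-\ell(h_S,x_i)\big|.
\]
\end{definition}

This is a replace-one form of pointwise hypothesis stability \citep{bousquet}. The quantity bounded in \citet[Lemmas~G.1 and~G.5]{shidani} is the same expression without the absolute value, so it is at most $\varepsilon$. Section~\ref{sec:uniform} treats the worst-case notion.

\begin{theorem}[Mixed-data Generalization Bound]\label{thm:main}
Under Assumptions~\ref{ass:H}--\ref{ass:dim}, let
\[
a=\frac{\cR^\star}{\lambda}+2\xi W,\qquad a_0=L^2\Big(\frac{M}{2Cm^2}\Big)^{2/d}.
\]
For every $N\ge1$,
\begin{equation}\label{eq:linear}
\varepsilon\le\E[\cL_S(h_S)]+a,\qquad \E[r(h_S)]\le a.
\end{equation}
In particular, if $\cR^\star\le\lambda a_0/2$ and $\xi W\le a_0/4$, then
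\begin{equation}\label{eq:original}
\varepsilon\le\E[\cL_S(h_S)]+\rho,\qquad
\E[r(h_S)]\le\cR^\star+2\lambda\xi W+(1-\lambda)\rho.
\end{equation}
\end{theorem}

See Appendix~\ref{app:main} for the proof. The inequalities \eqref{eq:original} are the two conclusions of \citet[Theorem~3.1]{shidani}. There they are stated up to unspecified constants, for $N$ large enough and for $\cR^\star$ and $W$ small enough. The stronger estimate \eqref{eq:linear} uses neither strong convexity nor the lower bound on the mass of balls.

Our threshold on $\cR^\star$ depends on $\lambda$, as does the one in the original proof. The thresholds can be dropped altogether at the cost of a constant that is independent of $\lambda$, $N$, $\cR^\star$ and $W$. The proof is in Appendix~\ref{app:free}.

\begin{corollary}[No Smallness Conditions]\label{cor:free}
Under Assumptions~\ref{ass:H}--\ref{ass:dim} alone, with $\kappa=(MD^2/a_0)^{d/(d+2)}$,
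\[
\varepsilon\le\E[\cL_S(h_S)]+\kappa\rho,\qquad
\E[r(h_S)]\le3\cR^\star+2\lambda\xi W+(1-\lambda)\kappa\rho.
\]
\end{corollary}

\subsection{Average Versus Uniform Stability}\label{sec:uniform}

Write $S\sim S'$ if two datasets differ in at most one entry. The wording of the original theorem refers to the uniform stability constant
\[
\varepsilon_{\mathrm{unif}}=\sup_{S\sim S'\in\X^N}\ \sup_{x\in\X}\big|\ell(h_S,x)-\ell(h_{S'},x)\big|.
\]
We do not prove the bound for this constant, because it does not hold.

\begin{proposition}[Failure of the Worst-case Bound]\label{prop:false}
Assumptions~\ref{ass:H}--\ref{ass:dim} do not imply $\varepsilon_{\mathrm{unif}}\lesssim\E[\cL_S(h_S)]+\rho$, even for large $N$ and small $\cR^\star$ and $W$.
\begin{enumerate}
\item[(a)] There is a fixed problem with $\cR^\star=W=0$ for which $\varepsilon_{\mathrm{unif}}\ge1$ at every $N$, while $\E[\cL_S(h_S)]+\rho\to0$.
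\item[(b)] There are problems with $\supp p=\X$, $W=0$ and fixed $\lambda,L,D,m,M,C,d,\delta_0$, along which $\cR^\star\to0$, $N\to\infty$ and $\varepsilon_{\mathrm{unif}}/(\E[\cL_S(h_S)]+\rho)\to\infty$.
\end{enumerate}
\end{proposition}

The first example uses points outside the support of $p$, and the second uses atypical samples. If we restrict to the support and average over $S$, the other suprema can be kept. Let $K=\supp p$, and for $S\in K^N$ define
\[
\beta(S)=\sup_{S'\in K^N,\ S'\sim S}\ \sup_{x\in K}\big|\ell(h_S,x)-\ell(h_{S'},x)\big|.
\]

\begin{proposition}[Stability on the Support]\label{prop:uniform}
Under Assumptions~\ref{ass:H}--\ref{ass:dim}, let $A=4m+M^2(1+L^{-2})/m$, and suppose that $\rho\le\min\{L^2\delta_0^2,\ mD/(A\sqrt M)\}$. Then $\E[\beta(S)]\le A\rho$. If also $\cR^\star=0$, then $\beta(S)\le A\rho$ for every $S\in K^N$.
\end{proposition}

The condition on $\rho$ holds once $N^{-1}$, $\cR^\star$ and $W$ are small. If $\beta$ is not measurable, its expectation is read as an outer expectation. Both propositions are proved in Appendix~\ref{app:uniform}, and Theorem~\ref{thm:main} depends on neither.

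\section{DOMAIN ADAPTATION}

Now let the learner be tested on a third distribution $p^\star$ with finite second moment, and write $r^\star(h)=\E_{p^\star}[\ell(h,x)]$. For $\xi$ to control this distribution as well, we increase $s$ if necessary so that $\E_{p^\star}\|x\|^2\le s^2$. All the results above remain valid for a larger $s$.

\begin{theorem}[Generalization under Domain Shift]\label{thm:shift}
Under Assumptions~\ref{ass:H}--\ref{ass:dim}, for every $N\ge1$,
\[
\E[r^\star(h_S)]\le\inf_{h\in\cH}r^\star(h)+2\lambda\xi\,\cW_2(p^\star,p')+2(1-\lambda)\xi\,\cW_2(p^\star,p)+(1-\lambda)a.
\]
Under the smallness conditions of Theorem~\ref{thm:main}, $a$ may be replaced by $\rho$.
\end{theorem}

The second statement is the bound on the target risk in \citet[Theorem~5.2]{shidani}, whose proof tacitly uses the same moment convention. See Appendix~\ref{app:shift} for the proof.

\section{CONCLUSION}

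The mixed-data bound follows from nonnegativity of the loss, optimality of $h_S$, and Wasserstein continuity of the risk. Stability on average is a by-product, while worst-case stability at the same rate is false.

The short proof also clarifies what the bound says about the choice of $\lambda$. Under the conditions of Theorem~\ref{thm:main}, the risk bound in \eqref{eq:original} is at least $a$, and $a$ is smallest at $\lambda=1$, where the two coincide. This bound therefore does not by itself locate an interior optimal weight. That does not contradict the U-shaped curves observed by \citet{shidani}, nor does it concern their separate analysis of kernel regression. To explain such curves for general classes, a bound must retain the benefit of fitting the real sample, which is the term our argument discards.

\begin{thebibliography}{99}

\bibitem[Abeykoon et~al.(2026)]{abeykoon}
C.~S. Abeykoon, M.~N. Muia, and M.~Goldstein. On the reliability of generative augmentation: A Wasserstein-based theoretical and empirical study. arXiv:2609.01410, 2026.

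\bibitem[Azizi et~al.(2023)]{azizi}
S.~Azizi, S.~Kornblith, C.~Saharia, M.~Norouzi, and D.~J. Fleet. Synthetic data from diffusion models improves ImageNet classification. \emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Ben-David et~al.(2010)]{bendavid}
S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira, and J.~W. Vaughan. A theory of learning from different domains. \emph{Machine Learning}, 79:151--175, 2010.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Farghly et~al.(2025)]{farghly}
T.~Farghly, P.~Rebeschini, G.~Deligiannidis, and A.~Doucet. Implicit regularisation in diffusion models: An algorithm-dependent generalisation analysis. arXiv:2507.03756, 2025.

\bibitem[Jain et~al.(2024)]{jain}
A.~Jain, A.~Montanari, and E.~Sasoglu. Scaling laws for learning with real and surrogate data. arXiv:2402.04376, 2024.

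\bibitem[Kuzborskij and Orabona(2017)]{kuzborskij}
I.~Kuzborskij and F.~Orabona. Fast rates by transferring from auxiliary hypotheses. \emph{Machine Learning}, 106, 2017. arXiv:1412.1619.

\bibitem[Li and Zou(2026)]{lizou}
J.~Li and D.~Zou. Learning with synthetic data via SGD in high-dimensional linear regression. arXiv:2609.09572, 2026.

\bibitem[Odunlami et~al.(2026)]{odunlami}
L.~Odunlami, T.~Riedlinger, and H.~Gottschalk. When does training on synthetic data provably work? arXiv:2610.28036, 2026.

\bibitem[Polyanskiy and Wu(2016)]{polyanskiy}
Y.~Polyanskiy and Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Transactions on Information Theory}, 62(7), 2016.

\bibitem[Qi et~al.(2026)]{qi}
Y.~Qi, W.~Dai, and X.~Zhu. Synthetic data augmentation for functional data: Wasserstein risk bounds and diffusion-based conditional generation. arXiv:2610.34120, 2026.

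\bibitem[Raginsky et~al.(2017)]{raginsky}
M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. In \emph{COLT}, 2017.

\bibitem[Redko et~al.(2017)]{redko}
I.~Redko, A.~Habrard, and M.~Sebban. Theoretical analysis of domain adaptation with optimal transport. In \emph{ECML PKDD}, 2017. arXiv:1610.04420.

\bibitem[Shidani et~al.(2026)]{shidani}
A.~Shidani, T.~Farghly, Y.~Sun, H.~Ganjgahi, and G.~Deligiannidis. Beyond real data: Synthetic data through the lens of regularization. In \emph{AISTATS}, PMLR 300:3313--3321, 2026. arXiv:2510.08095.

\bibitem[Steinwart and Christmann(2008)]{steinwart}
I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem[Zheng et~al.(2023)]{zheng}
C.~Zheng, G.~Wu, and C.~Li. Toward understanding generative data augmentation. In \emph{NeurIPS}, 2023.

\end{thebibliography}

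\appendix

\section{PROOF OF THE MIXED-DATA BOUND}

\subsection{Wasserstein Continuity}\label{app:lemma}

The one lemma we need is Lemma~G.2 of \citet{shidani}, an instance of the coupling argument of \citet{polyanskiy} and \citet{raginsky}. We include its proof.

\begin{lemma}\label{lem:wass}
If $q$ and $q'$ are distributions on $\X$ with second moments at most $s^2$, then every $h\in\cH$ satisfies $\big|\E_q[\ell(h,x)]-\E_{q'}[\ell(h,x)]\big|\le\xi\,\cW_2(q,q')$.
\end{lemma}

\begin{proof}
For a coupling $(X,X')$ of $q$ and $q'$, put $Z=(h(X),X)$ and $Z'=(h(X'),X')$. Both have $L^2$ norm at most $\tau$, since $\|h(x)\|\le B+L\|x\|$. By smoothness,
\[
c(Z)-c(Z')\le\Big(\|\nabla c(0,0)\|+M\|Z'\|+\tfrac M2\|Z-Z'\|\Big)\,\|Z-Z'\|.
\]
The first factor has $L^2$ norm at most $\|\nabla c(0,0)\|+2M\tau$, and the second is at most $\sqrt{1+L^2}\,\|X-X'\|$. Apply Cauchy--Schwarz, take the infimum over couplings, and exchange $q$ and $q'$.
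\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Risk.} The loss is nonnegative, so $\lambda r'(h_S)\le\cR_\lambda(h_S,S)\le\cR_\lambda(h_\star,S)$. Divide by $\lambda$ and apply Lemma~\ref{lem:wass} at $h_S$ and at $h_\star$. For every dataset $S$ this gives
\begin{equation}\label{eq:key}
r(h_S)\le\frac{1-\lambda}{\lambda}\,\cL_S(h_\star)+\cR^\star+2\xi W.
\end{equation}
Since $\E[\cL_S(h_\star)]=\cR^\star$, we obtain $\E[r(h_S)]\le a$.

\medskip\noindent
\textbf{Stability.} The dataset $S^i$ has the law of $S$ and is independent of $x_i$. By nonnegativity of the loss and symmetry in the sample,
\[
\E\big|\ell(h_{S^i},x_i)-\ell(h_S,x_i)\big|
\le\E[\ell(h_{S^i},x_i)]+\E[\ell(h_S,x_i)]
=\E[r(h_S)]+\E[\cL_S(h_S)].
\]
This proves \eqref{eq:linear}.

\medskip\noindent
\textbf{The original form.} The definitions give $a\le2Cm^2\Delta/M=(L^2/a_0)^{d/2}\Delta$, that is,
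\begin{equation}\label{eq:power}
a_0^{\frac{d}{d+2}}\,a^{\frac{2}{d+2}}\le\rho.
\end{equation}
The smallness conditions imply $a\le a_0$, and hence $a\le\rho$. Now \eqref{eq:original} follows from \eqref{eq:linear} and the identity $a=\cR^\star+2\lambda\xi W+(1-\lambda)a$.
\end{proof}

\section{PROOFS OF THE EXTENSIONS}

Write $\nabla_1c$ for the gradient in the first argument. Minimizing over $\Y$ the quadratic lower and upper bounds on $c(\cdot,x)$, whose infimum is $0$, gives the textbook inequalities
\begin{equation}\label{eq:grad}
2m\,c(y,x)\le\|\nabla_1c(y,x)\|^2\le2M\,c(y,x).
\end{equation}

\subsection{Proof of Corollary~\ref{cor:free}}\label{app:free}

\begin{proof}
Let $h,h'\in\cH$ and $x\in\supp p$. By continuity, $\|h(x)-h'(x)\|\le D$. Smoothness and \eqref{eq:grad} then give
\[
0\le\ell(h',x)\le\ell(h,x)+D\sqrt{2M\ell(h,x)}+\tfrac M2D^2\le2\ell(h,x)+MD^2.
\]
Hence $\varepsilon\le\E[\cL_S(h_S)]+MD^2$ and $r(h_S)\le2\cR^\star+MD^2$. By \eqref{eq:power},
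\[
\min\{a,MD^2\}\le(MD^2)^{\frac d{d+2}}a^{\frac2{d+2}}\le\kappa\rho.
\]
Together with \eqref{eq:linear}, this yields the stability bound and $\E[r(h_S)]\le2\cR^\star+\kappa\rho$. To obtain the risk bound, average the last inequality and $\E[r(h_S)]\le a$ with weights $1-\lambda$ and $\lambda$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:false} and~\ref{prop:uniform}}\label{app:uniform}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Take $\Y=\mathbb R$, $c(y,x)=y^2$, $\lambda=1/2$, and $p=p'$ uniform on $[0,1]$. For $0\le t\le1/2$, let $\cH=\{f,g\}$, where
\[
f(x)=\max\{t^3-x,\,0\},\qquad g(x)=\max\{x-1+t^2,\,0\}.
\]
The assumptions hold with $m=M=2$ and $L=D=C=d=\delta_0=1$. We have $W=0$, $r(g)=t^6/3$ and $\cR^\star=r(f)=t^9/3$. Also $\E[\cL_S(h_S)]\le2\,\E[\cR_\lambda(f,S)]=2\cR^\star$, so
\begin{equation}\label{eq:claimed}
\E[\cL_S(h_S)]+\rho\le\tfrac23t^9+\big(t^9/3+\sqrt2/N\big)^{2/3}.
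\end{equation}

(a) Let $\X=[-1,2]$ and $t=0$. The unique minimizer is $f$ on the dataset $(2,0,\dots,0)$ and $g$ on its neighbor $(-1,0,\dots,0)$. Their losses at $x=2$ differ by $1$, while the right side of \eqref{eq:claimed} tends to $0$.

(b) Let $\X=[0,1]$ and $t>0$. On $(1,\dots,1)$ the minimizer is $f$, because $t^9/3<t^4+t^6/3$. On $(0,\dots,0)$ it is $g$, because $t^6/3<t^6+t^9/3$. Changing one entry at a time, we find two neighboring datasets with different outputs, however ties are broken. Evaluating at $x=1$ gives $\varepsilon_{\mathrm{unif}}\ge t^4$. For $N\ge t^{-9}$ the right side of \eqref{eq:claimed} is $O(t^6)$. Let $t\to0$.
\end{proof}

The next proof borrows the device of averaging over a ball from \citet[Lemma~G.5]{shidani}, and applies it to the loss of a single hypothesis.

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Set $\delta=\sqrt\rho/L\le\delta_0$, so that $\Delta=\rho\,\delta^d$, and put
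\[
\bar a=\frac{2Cm^2\Delta}{M}\ \ge\ a+\frac{mD}{\sqrt M\lambda N}.
\]
For $h\in\cH$, the map $x\mapsto\nabla_1c(h(x),x)$ is $M\sqrt{1+L^2}$-Lipschitz. So for $x\in K$ and $x'\in B_\delta(x)$, \eqref{eq:grad} gives
\[
2m\,\ell(h,x)\le4M\,\ell(h,x')+2M^2(1+L^2)\delta^2.
\]
Average over $x'\in B_\delta(x)$ with respect to $p$. By Assumption~\ref{ass:dim},
\begin{equation}\label{eq:sup}
\sup_{x\in K}\ell(h,x)\le\frac{2M\,r(h)}{mC\delta^d}+\frac{M^2(1+L^2)\delta^2}{m}
=\Big(4m\,\frac{r(h)}{\bar a}+A-4m\Big)\rho.
\end{equation}
As $\cR^\star\le\bar a$, it follows that $\ell(h_\star,\cdot)\le A\rho\le mD/\sqrt M$ on $K$. Let $S\sim S'$ lie in $K^N$, allowing $S'=S$. Applying \eqref{eq:key} to $S'$ gives
\[
r(h_{S'})\le U(S):=\frac{1-\lambda}{\lambda}\cL_S(h_\star)+\cR^\star+2\xi W+\frac{mD}{\sqrt M\lambda N}.
\]
Two nonnegative numbers differ by at most the larger one, so \eqref{eq:sup} implies
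\[
\beta(S)\le\big(4m\,U(S)/\bar a+A-4m\big)\rho.
\]
The first claim follows from $\E[U(S)]\le\bar a$. If $\cR^\star=0$, the continuous function $\ell(h_\star,\cdot)$ vanishes on $K$. Then $U(S)\le\bar a$ for every $S\in K^N$, which gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shift}}\label{app:shift}

\begin{proof}
Let $r_\lambda=(1-\lambda)r+\lambda r'$ and $b=\lambda\xi\,\cW_2(p^\star,p')+(1-\lambda)\xi\,\cW_2(p^\star,p)$. By Lemma~\ref{lem:wass}, $|r^\star-r_\lambda|\le b$ on $\cH$. For any fixed $h\in\cH$, nonnegativity and optimality give $\lambda\,\E[r'(h_S)]\le\E[\cR_\lambda(h,S)]=r_\lambda(h)$. Using \eqref{eq:linear},
\[
\E[r^\star(h_S)]\le b+(1-\lambda)\E[r(h_S)]+\lambda\,\E[r'(h_S)]\le r^\star(h)+2b+(1-\lambda)a.
\]
Take the infimum over $h$. Under the smallness conditions, $a\le\rho$ by \eqref{eq:power}.
\end{proof}

\section{EXPANDED RELATED WORK}\label{app:related}

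\paragraph{Synthetic Data} The mixed-data theorem, its assumptions and the quantities $\xi$ and $\Delta$ are due to \citet{shidani}. \citet{zheng} use stability to study a generator fitted to the training sample, a dependence that is absent here. \citet{jain} derive scaling laws for weighted training on real and surrogate data. Wasserstein risk bounds with finitely many synthetic points appear in \citet{abeykoon}, through Rademacher complexity, and in \citet{qi}, for functional data. Our argument needs no complexity term because the objective contains the exact synthetic risk. \citet{odunlami} show that closeness in Wasserstein distance does not suffice for unrestricted hypothesis classes; in our proof the needed regularity enters through Lemma~\ref{lem:wass}.

\paragraph{Domain Adaptation and Transfer Learning} Paying the discrepancy once at the learned hypothesis and once at a comparator is the scheme of \citet{bendavid}, carried out in Wasserstein distance by \citet{redko}. Their bounds for a weighted source and target loss are the closest earlier arguments to ours. They control the empirical terms by uniform convergence, whereas we discard the empirical term at $h_S$ and pay a factor $1/\lambda$ on $\cR^\star$. That factor is already present in $\Delta$. The principle that a good auxiliary source by itself controls a regularized learner also underlies the hypothesis transfer bounds of \citet{kuzborskij}.

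\end{document}
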